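# Lateral inhibition fields that emulate a winner-takes-all algorithm for smooth inputs: a sharp condition on the activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural fields on $\mathbb R^d$ with a bounded monotone activation function $f$ of threshold zero and lateral weights that tend to a negative constant. The inputs are all functions that vanish at infinity, obey a given bound on their second derivatives and have their maximum in a given range above threshold. We ask for weights such that every stable state (local minimum of the energy) is a single convex bubble whose neurons receive an input within a small $\varepsilon$ of the global maximum. Such weights exist if and only if $\liminf_{u\downarrow0}u^{d/2-1}f(u)>0$. For binary neurons this means $d\le2$, and weights of order $\varepsilon^{-d/2}$ are then necessary and sufficient. We also give conditions on the highest peak under which the bubble contains the exact maximum.

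Each step of Kohonen's algorithm [1] begins with a search for the unit with the largest input. Krekelberg and Kok [2] asked when lateral inhibition can carry out this search. Their main theorem concerns binary neurons on a line, with difference-of-gaussians weights satisfying an inequality and a bias fixed at a critical value. The inputs must be scale-invariant: they consist of single-peaked patterns, of which the higher ones are also the broader ones. These inputs never exceed the threshold, so under the field equation a network started at rest stays silent. That the *global* maximum wins is argued informally, from the order of asynchronous updates. Continuous activation functions and more general inputs are left open.

We settle both questions for smooth inputs that exceed the threshold, in every dimension, with stability understood as local minimality of the energy. The inputs may have any number of peaks, of any shapes, and may have ties. Under the condition in the abstract, any weak and sufficiently narrow radially decreasing excitation, combined with constant inhibition, selects a single winner up to a tolerance $\varepsilon$. No parameter needs a critical value (Theorem 10). When the condition fails, no weights with a negative limit do so (Theorem 11). For separated scale-invariant patterns with a simple highest peak, and a gaussian excitation, we prove exact selection from rest once the winner leads by an exponentially small margin. Our hypotheses differ from those of [2] and do not contain them: we need smooth inputs, and the inhibitory gaussian must be weak.

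Amari [3] analysed one-dimensional local excitations and their drift towards maxima of the input. Kubota, Hamaguchi and Aihara [4] determined the existence and stability of one such excitation under an arbitrary input. Convergence to stationary states by means of Hopfield's energy [5] is due to Kubota and Aihara [6]. Planar bumps and rings and their instabilities are studied in [7, 8], and selection by global inhibition in finite networks in [9, 10]. We know of no earlier result that excludes all competing stable states of a field for such a class of inputs. We borrow three techniques: moving planes for integral equations, as in [11]; the sliding method [12]; and the exchange of mass between components to show instability, familiar from isoperimetric problems [13].

With time measured in units of $\tau$, the field equation is

$$\frac{\partial u}{\partial t}=-u+w*r+h+s,\qquad r(\cdot,t)\in f[u(\cdot,t)].\tag{1}$$

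Here $h<0$ is the bias, $s(x)$ is the input, and $w$ is continuous and even with a negative limit at infinity. The function $f:\mathbb R\to[0,1]$ is nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. The notation $\rho\in f[u]$ means $f(u(x)-)\le\rho(x)\le f(u(x)+)$ almost everywhere, which is the usual way to allow for jumps of $f$. Binary neurons have $f=\mathcal H$, the step function. The **onset condition** is

$$\liminf_{u\downarrow0}u^{d/2-1}f(u)>0.\tag{O}$$

Equivalently, $d\le2$ and $f(u-)\ge\alpha u^{1-d/2}$ on $(0,1]$ for some $\alpha>0$. In the plane it asks for a jump at threshold. On the line it admits continuous functions with a square-root onset.

Let $F(u)=\int_0^uf$ and $G(\rho)=\sup_u(\rho u-F(u))\ge0$. Thus $\rho\in f[u]$ exactly when $G(\rho)+F(u)=\rho u$. The **energy** of an integrable $\rho:\mathbb R^d\to[0,1]$ is

$$E(\rho)=\int G(\rho)-\tfrac12\int\rho\,(w*\rho)-\int(h+s)\rho .$$

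A **stationary state** is a pair with $u=h+s+w*\rho$ and $\rho\in f[u]$ integrable. Its **mass** is $M=\int\rho$, and its active region is $R[u]=\{u>0\}$. It is **stable** if $\rho$ is a local minimum of $E$ in $L^1$. For the fields we construct, this includes every asymptotically stable state (Lemma 6).

These fields have weights

$$w(x)=\sigma^{-d}\big(j(x/\sigma)+k(x/\sigma)-c\big),\qquad c,\sigma>0.\tag{2}$$

The excitation $j(x)=J(|x|)$ is integrable and $C^2$, it vanishes at infinity together with its first two derivatives, and $J'<0$ on $(0,\infty)$. The correction $k$ is even and $C^2$ and vanishes at infinity. We put $\|k\|=\sup(|k|+|\nabla k|+\|\nabla^2k\|)$. A gaussian $j$, a negative gaussian $k$ and $c<j(0)+k(0)$ give the Mexican hats of [2].

We begin with the excitation $j$ alone, and in particular with fields that have no spatial input. Write $x^\mu$ for the mirror image of $x$ in the plane $x_1=\mu$. Let $P(\mu)$ be the statement that $\rho(x^\mu)\ge\rho(x)$ for almost all $x$ with $x_1>\mu$. It implies that the centroid of $\rho$ has first coordinate at most $\mu$.

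**Lemma 1** *Let $u=g+j*\rho$ with $g\in C^1$, where $\rho\in f[u]$ is nonzero and supported in $Q=[-R,R]^d$.*

*(a) If $g$ is constant, then $u$ is radial about some point and has a negative radial derivative away from that point.*

*(b) Suppose that $\partial_1g$ has a negative mean over the segment $[x^\mu,x]$ whenever $x\in Q$ and $x_1\ge\mu\ge\mu_0$. Then $P(\mu_0)$ holds.*

**Proof** We have

$$j*\rho\,(x^\mu)-j*\rho\,(x)=\int_{y_1>\mu}\big[j(x-y)-j(x-y^\mu)\big]\big[\rho(y^\mu)-\rho(y)\big]dy.\tag{3}$$

The first bracket is positive for $x_1>\mu$. On the plane it vanishes and has a positive $x_1$-derivative.

Let $Z(x,\mu)$ be the mean of $-\partial_1u$ over $[x^\mu,x]$, which is a continuous function. If $P(\mu)$ holds, then by (3) the contribution of $j*\rho$ to $Z$ is nonnegative for $x_1\ge\mu$. It is positive unless $\rho$ is symmetric in the plane.

Suppose $Z(\cdot,\mu)>0$ on $Q\cap\{x_1\ge\mu\}$. By compactness the same is true for slightly smaller $\mu$. For these $\mu$ we get $u(x^\mu)>u(x)$ at all $x\in Q$ with $x_1>\mu$, and hence $P(\mu)$.

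Now $P(\mu)$ holds for $\mu\ge R$ and is a closed condition on $\mu$. Lowering $\mu$ therefore proves (b). In case (a) the plane can only stop at a plane of symmetry, and it cannot pass the centroid. On all earlier planes $\partial_1u<0$. Applying this in every direction proves (a). □

**Lemma 2** *Assume (O). Let $v=\theta+j*\rho$, where $\theta$ is constant, $\rho\in f[v]$ is integrable and $v\ge0$ somewhere. Then $v$ is of one of two types:*

- ***flat**: $v=0$ and $\rho=0$;*
- *a **bump**: $\theta<0$, $v$ is radial about a centre with negative radial derivative elsewhere, and $\{v\ge0\}$ is a ball of positive radius.*

*If $v\le\tilde v$ are two such functions, possibly with different constants, then $v=\tilde v$.*

**Proof** Since the mass is finite, $\theta\le0$. If $\rho=0$, then $v$ is flat.

Suppose $\rho\ne0$ and $\theta=0$. Then $v$ is positive and tends to zero. On a distant ball $B$ of diameter one, (O) shows that $y=\min_Bv$ satisfies $y\ge J(1)|B|\alpha\sqrt y$. This is impossible for small $y>0$. Hence $\theta<0$, the support of $\rho$ is compact, and Lemma 1(a) applies.

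Now let $v\le\tilde v$. If $v$ is flat, so is $\tilde v$. Otherwise both are bumps, and their level sets are null. If they differ, then $\tilde\theta\ge\theta$ and $\int\tilde\rho\ge\int\rho$, with one of the inequalities strict.

Consider the set of $\xi$ for which $\tilde v\ge v(\cdot-\xi)$ on $\{v(\cdot-\xi)\ge0\}$. It is closed and contains $0$. For $\xi$ in this set, $\tilde\rho\ge\rho(\cdot-\xi)$, and therefore $\tilde v>v(\cdot-\xi)$ everywhere. So the set is also open and equals $\mathbb R^d$. But $\tilde v$ is negative far away, a contradiction. □

We next show that both types amplify a small transfer of activity. For given $u$ and $\rho\in f[u]$, the local cost of a change $\zeta$ is

$$e(\zeta)=\int\big[G(\rho+\zeta)-G(\rho)-u\zeta\big]-\tfrac12\int\zeta\,(j*\zeta).$$

For $v\in C^2$ we need a substitute for $f'(v)\,dx$. It is the measure on $\{\nabla v\neq0\}$ given by

$$\int\phi\,d\nu_v=\int df(y)\int_{\{v=y,\ \nabla v\ne0\}}\frac{\phi}{|\nabla v|}\,dS .$$

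If $\phi\in C^1$ has compact support in $\{\nabla v\ne0\}$, the divergence theorem shows that this equals $-\int f(v)\operatorname{div}(\phi\nabla v/|\nabla v|^2)$. So it depends continuously on $v$ in $C^2_{\rm loc}$. Moreover, on an open set where $z\in C^2$ is positive,

$$\big[f((v+z)-)-f(v+)\big]\,dx\ \ge\ z\int_0^1\nu_{v+tz}\,dt,\tag{4}$$

with equality if none of the gradients $\nabla(v+tz)$ vanishes there. To see this, apply the coarea formula to $(y-v)/z$ and integrate against $df(y)$.

**Lemma 3** *Let $v$ be a bump. There are a smooth nonzero $\phi\ge0$ of compact support and constants $\lambda>1$ and $\kappa>0$ such that the following holds for all $u$ close to $v$ in $C^2_{\rm loc}$.*

*(a) $j*(\phi\nu_u)\ge\lambda\phi$.*

*(b) If $\rho\in f[u]$, then for every sufficiently small $m$, positive or negative, there is a change $\zeta$ of one sign, supported in $\operatorname{supp}\phi$, with $\int\zeta=m$ and $e(\zeta)\le-\kappa m^2$.*

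**Proof** Write $v=\theta+\int df(y)\,j*1_{\{v>y\}}$. The sets $\{v>y\}$ are concentric balls, and differentiation gives $\partial_1v=j*(\partial_1v\,\nu_v)$. The measure $\partial_1v\,\nu_v$ is finite, is carried by $\{v\ge0\}$ and takes both signs. Consequently

$$j*(|\partial_1v|\,\nu_v)>|\partial_1v|$$

everywhere, with a positive margin on any bounded set. Cut $|\partial_1v|$ off outside a neighbourhood of $\{v\ge0\}$ and very near the centre, and mollify. This gives a $\phi$ supported in $\{\nabla v\ne0\}$ for which the strict inequality persists on $\operatorname{supp}\phi$. Continuity of $\nu_u$ gives (a).

For (b), note that $\rho=f(u)$ almost everywhere on $\operatorname{supp}\phi$. Put $\zeta_t=f(u+t\phi)-f(u)$. By (4), $\zeta_t/t$ converges weakly to $\phi\nu_u$ as $t\to0$. In particular the mass of $\zeta_t$, which is continuous in $t$, equals $t\int\phi\,d\nu_u+o(t)$.

Since $G(f(y))=yf(y)-F(y)$, the first integral in $e(\zeta_t)$ is

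$$\int_0^t\!\!\int\phi\,(\zeta_t-\zeta_{t'})\,dx\,dt'=\tfrac12t^2\int\phi^2d\nu_u+o(t^2).$$

Using (a) in the second integral,

$$e(\zeta_t)\le-\tfrac12(\lambda-1)t^2\int\phi^2d\nu_u+o(t^2).$$

The integrals $\int\phi\,d\nu_u$ and $\int\phi^2d\nu_u$ are close to their positive values at $u=v$. This proves (b). □

Write $B_R$ for the ball of radius $R$ about the origin. Call $p\in\operatorname{supp}\rho$ an **edge point** if $\rho$ vanishes on one half of the unit ball about $p$. If $\rho\in f[u]$ and $u$ is continuous, then $u(p)=0$. The next lemma treats nearly flat fields, and it explains the exponent in (O).

**Lemma 4** *Assume (O). Let $u\in C^2$ and $\rho\in f[u]$, and let $0$ be an edge point. Suppose that $|\nabla u|\le\Gamma$ and $\|\nabla^2u\|\le\Gamma$ on $B_1$, where $0<\Gamma\le1$. There is an $\alpha'>0$, depending only on $\alpha$, such that*

*(a) $\int_{B_1}[f((u+t)-)-\rho]\ge\alpha'\Gamma^{-d/2}t$ for all $0<t\le\Gamma$;*

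*(b) $\int_{B_1}[\rho-f((u-t)+)]\ge\alpha'\Gamma^{-d/2}t$ for some arbitrarily small $t>0$.*

**Proof** Both integrands are nonnegative. Put $g=|\nabla u(0)|$ and $U=g^2/(8\Gamma)$.

First let $g>0$. Take $\nabla u(0)$ along the first axis and put $\ell=g/(4\Gamma)$. In the cube $[-\ell,\ell]^d$ we have $g/2\le\partial_1u\le2g$, and along each segment in the first direction $u$ covers $[-U,U]$. Furthermore,

$$\int_{-U}^U[f(y+t)-f(y)]\,dy\ge tf(U)\quad(t\le U),$$
$$\int_{-U}^U[f(y)-f(y-t)]\,dy\ge tf(U/2)\quad(t\le U/2).$$

In these ranges of $t$, the integrals in (a) and (b) are thus at least $(2\ell)^{d-1}tf(U/2)/(2g)$. By (O) this is at least a constant times $\alpha\Gamma^{-d/2}t$.

The remaining cases use a consequence of Taylor's formula:

$$|\nabla u(q)|^2\le8\Gamma t\quad\Longrightarrow\quad|u(x)-u(q)|<t/2\ \text{ for }|x-q|\le\tfrac18\sqrt{t/\Gamma}.\tag{5}$$

Here the small ball is assumed to lie in $B_1$. By (O), its volume times $f(t/2)$ is at least a constant times $\alpha\Gamma^{-d/2}t$.

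For (a) with $U<t\le\Gamma$, apply (5) at $q=0$. On the half of the small ball where $\rho=0$, the integrand is at least $f(t/2)$.

It remains to prove (b) when $g=0$. If $u\le0$ near $0$, the integrand there is $\rho$. Its integral is positive and independent of $t$, so (b) holds.

Otherwise there are points $q'\to0$ with $u(q')>0$. Put $q=q'+\nabla u(q')/\Gamma$, so that $q\to0$ as well. Then

$$u(q)\ge u(q')+|\nabla u(q')|^2/(2\Gamma),\qquad|\nabla u(q)|\le2|\nabla u(q')|.$$

Hence (5) applies with $t=u(q)$. On the small ball about $q$ we have $\rho\ge f(t/2)$ and $u-2t<0$. This proves (b) with $2t$ in place of $t$. □

We turn to fields with inputs. Write $s^*=\max s$, and let $x^*$ be a point where the maximum is attained.

**Definition 5** *Fix $\Lambda>0$ and $0<b_-\le b_+$. The class $\mathcal S$ consists of all $s\in C^2(\mathbb R^d)$ that vanish at infinity and satisfy*

$$\|\nabla^2s\|\le\Lambda,\qquad b_-\le h+s^*\le b_+ .$$

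*A stationary state is a **bubble** if $R[u]$ is nonempty, bounded and convex and $\rho=0$ almost everywhere outside it.*

*A field is **$\varepsilon$-winner-takes-all** if, for every $s\in\mathcal S$, stable states exist and each of them is a bubble on which $s>s^*-\varepsilon$.*

*An input has a **simple peak** at level $\varepsilon$ in the following cases.*

- *For $d=1$: the set $\{s>s^*-\varepsilon\}$ is an interval, on which $s$ increases strictly up to $x^*$ and decreases strictly after it.*
- *For $d=2$: the least eigenvalue $\lambda_0$ of $-\nabla^2s(x^*)$ is positive, and $\|\nabla^2s-\nabla^2s(x^*)\|\le\lambda_0/4$ on a closed square containing $\{s>s^*-\varepsilon\}$. The square is centred at $x^*$ and has its sides along eigenvectors.*

Every input in $\mathcal S$ with a unique nondegenerate global maximum has a simple peak at all sufficiently small levels.

Through the end of Theorem 10, the weights have the form (2), $s\in\mathcal S$, and

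$$\|j\|_1<\varepsilon\le\min(|h|,b_-),\qquad\Lambda\sigma^2\le\delta,\qquad\|k\|\le\delta.\tag{6}$$

Put $A=\max(c/b_-,\,b_+/c)$ and $\eta=(\varepsilon-\|j\|_1)/6$. The number $\delta$ will be small in terms of $d,f,j,\varepsilon$ and $A$ only. In particular we take $\delta\le\varepsilon/(2A)\le c/2$, so that $k-c\le-c/2$. In the proofs we rescale space so that $\sigma=1$ and $\|\nabla^2s\|\le\delta$.

Initial states $u_0$ are continuous and have a negative limit at infinity. A solution satisfies the integrated form of (1), with $\int r\,dx$ locally bounded in time. We do not need uniqueness. The **limit states** of a solution are the uniform limits of $u(\cdot,t_n)$ with $t_n\to\infty$.

**Lemma 6** *(a) Solutions exist. Every solution approaches its nonempty set of limit states uniformly, and these states are stationary.*

*(b) Stable states exist. A stationary state that attracts all uniformly close initial states is stable.*

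**Proof** Since $w\le j$, every solution satisfies

$$u\le e^{-t}u_0+(1-e^{-t})(h+s+\|j\|_1).\tag{7}$$

So $r$ is supported in a fixed ball. The same bound holds for the delayed approximations $r(t)=f(u(t-1/n))$. The Arzelà–Ascoli theorem and a weak limit of these rates then give a solution.

Take any $\rho_0$ of finite energy, for instance $\rho_0=0$, and put

$$\bar r(t)=e^{-t}\rho_0+\int_0^te^{t'-t}r(t')\,dt',\qquad I(t)=e^{-t}\!\int G(\rho_0)+\int_0^te^{t'-t}\!\int G(r(t'))\,dx\,dt'.$$

By convexity, $I\ge\int G(\bar r)$. Also

$$u=h+s+w*\bar r+e^{-t}g,\qquad g=u_0-h-s-w*\rho_0 .$$

Hence the orbit is precompact in the uniform norm. Define

$$L=I-\tfrac12\int\bar r\,(w*\bar r)-\int(h+s)\bar r,\qquad\Delta=I+\int F(u)-\int u\bar r\ \ge0 .$$

Both are bounded Lipschitz functions of $t$. Using $G(r)=ru-F(u)$, we find

$$L'=-\Delta+e^{-t}\int g\,(r-\bar r).$$

So $\Delta$ is integrable in time and therefore tends to zero.

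Let $u(t_n)\to u_\infty$ uniformly and $\bar r(t_n)\to\rho_\infty$ weakly. Lower semicontinuity gives $\int[G(\rho_\infty)+F(u_\infty)-\rho_\infty u_\infty]\le0$. Thus $\rho_\infty\in f[u_\infty]$, and (a) follows.

Deleting activity outside a ball that contains $\{h+s+\|j\|_1\ge0\}$ does not increase $E$. On that ball, $E$ has a minimum by weak compactness and lower semicontinuity. The first-order condition at the minimum is $\rho\in f[u]$. So stable states exist.

Finally let $(u,\rho)$ be attracting, and let $\rho_0$ have finite energy and be close to $\rho$ in $L^1$. Start from $u_0=h+s+w*\rho_0$. Then $g=0$ and $L$ is nonincreasing, so $E(\rho_0)\ge E(\rho_\infty)$. The energy of a stationary state is $\frac12\int\rho\,(w*\rho)-\int F(u)$. Since $w*\rho_\infty=w*\rho$ and $w$ is even, $E(\rho_\infty)=E(\rho)$. □

**Lemma 7** *If $\delta$ is small, every stationary state satisfies*

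$$\frac1{2A}\le M\le4A,\qquad u\le s-s^*+\varepsilon-2\eta .$$

**Proof** We have $\rho\neq0$, because otherwise $u(x^*)\ge b_->0$. So $0\le\max u\le b_++\varepsilon-cM/2$, which gives $M\le4A$. For small $\delta$ it follows that $|k*\rho|\le\eta$.

Put $\theta=h+s^*-cM$. On the ball of radius $\sqrt{2\eta/\delta}$ about $x^*$ we have $u>\theta-2\eta$. If $\theta\ge3\eta$, this ball would carry activity at least $f(\eta)$ everywhere, and hence a mass above $4A$ for small $\delta$.

Thus $\theta<3\eta$. This gives $cM\ge b_-/2$ and $u\le3\eta+s-s^*+\|j\|_1+\eta$. □

A **fine sequence** is a sequence of fields, inputs and stationary states $(u_n,\rho_n)$ satisfying (6) with $\delta_n\to0$. The data $d,f,j,\varepsilon,A$ are fixed, and (O) holds. We pass to subsequences without comment.

**Lemma 8** *In a fine sequence, let $u_n(p_n)\ge0$. Then $s_n(p_n+\cdot)-s_n(p_n)\to0$ in $C^2_{\rm loc}$, and $u_n(p_n+\cdot)$ converges in $C^2_{\rm loc}$ to a function $v$ that is flat or a bump.*

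*If the sets $\operatorname{supp}\rho_n-p_n$ are uniformly bounded, then $v$ is a bump, these sets converge to $\{v\ge0\}$ in the Hausdorff metric, and $(u_n,\rho_n)$ is a bubble for large $n$.*

**Proof** By Lemma 7, $s_n^*-s_n(p_n)\le\varepsilon$ and $0\le u_n(p_n)\le\varepsilon$. The bound on the Hessian implies $|\nabla s_n|^2\le2\delta_n(s_n^*-s_n)$, which proves the first claim.

Let $\rho$ be a weak limit of $\rho_n(p_n+\cdot)$. The masses are bounded, and $j$ and its derivatives are uniformly continuous and vanish at infinity. So the convolutions with $j$ converge in $C^2_{\rm loc}$, while those with $k_n$ tend to zero. Therefore $v=\theta+j*\rho$ for some constant $\theta$. Uniform convergence on bounded sets gives $\rho\in f[v]$, and Lemma 2 applies.

If the supports are bounded, no mass is lost in the limit. By Lemma 7, $v$ is then a bump. Its gradient is nonzero on the boundary of $\{v\ge0\}$. For large $n$, the region $R[u_n]$ is thus an interval ($d=1$), or is bounded by a curve that is $C^2$-close to a circle ($d=2$). It is therefore convex, and its boundary is null. □

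The following lemma says that two distant active sites cannot coexist in a stationary state if one dominates the other.

**Lemma 9** *In a fine sequence with $k_n=0$, let $p_n$ be edge points and let $T_n$ be isometries. Put $z_n=u_n\circ T_n-u_n$ and $\zeta_n=\rho_n\circ T_n-\rho_n$. It is impossible that, for every $R\ge1$ and $\lambda'>1$, all large $n$ satisfy*

$$z_n>0\quad\text{and}\quad\lambda'z_n\ge j*(1_B\zeta_n)\qquad\text{on the closed ball }B=p_n+B_R.$$

**Proof** Suppose this happens, and translate $p_n$ to $0$. By Lemma 8, $u_n$ and $u_n\circ T_n$ have limits $v\le\tilde v$. By Lemma 2 these coincide, so $z_n\to0$ in $C^2_{\rm loc}$.

If $v$ is flat, take $R=1$, $\lambda'=2$ and $t_n=\min_Bz_n$. Lemma 4(a) applies with some $\Gamma_n\ge t_n$ that tends to zero. It gives

$$2t_n\ge J(2)\int_B\zeta_n\ge J(2)\,\alpha'\Gamma_n^{-d/2}t_n ,$$

which fails for large $n$.

If $v$ is a bump, take $\phi$ and $\lambda$ from Lemma 3. Choose $\lambda'<\lambda$, and choose $B$ with $\operatorname{supp}\phi$ in its interior. Let $\beta>0$ be the largest number with $\beta\phi\le z_n$ on $B$. By (4) and Lemma 3(a), for large $n$,

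$$\lambda'z_n\ge\beta\int_0^1j*(\phi\,\nu_{u_n+tz_n})\,dt\ge\beta\lambda\phi\quad\text{on }B.$$

This contradicts the maximality of $\beta$. □

Our main result follows from these lemmas.

**Theorem 10** *Assume (O). There are $\delta>0$ and $C$, depending only on $d,f,j,\varepsilon$ and $A$, such that every field with weights (2) satisfying (6) is $\varepsilon$-winner-takes-all. More precisely, the following holds for every $s\in\mathcal S$.*

*(i) From any initial state, after a finite time no neuron with $s(x)\le s^*-\varepsilon$ fires.*

*(ii) Stable states exist. Each is a bubble of diameter at most $C\sigma$ on which $s>s^*-\varepsilon$.*

*If $k=0$, the selection is exact in two cases.*

*(iii) If $s$ has a simple peak at level $\varepsilon$, then every stationary state is a bubble containing $x^*$. In particular this is true of every limit state, from any initial state.*

*(iv) Let $s=s_1+\dots+s_N$, where the $s_i$ are nonnegative and have compact supports at mutual distances at least $D>0$. Suppose that, for some points $q_i$ and some $\gamma<1$,*

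$$s_i(q_i+\cdot)\le(1-\gamma)\,s_1(q_1+\cdot)\quad(i\ge2),\qquad\gamma>\frac{4A(|h|+b_+)}{|h|\,(|h|-\|j\|_1)}\,J(D/\sigma).$$

*Then every limit state of a solution started at rest, $u_0=h$, has all its activity in $\operatorname{supp}s_1$. If $s_1$ has a simple peak at level $\varepsilon$, each limit state is a bubble containing $x^*$.*

**Proof** *Part (i).* By Lemma 7, every stationary state has $u\le-2\eta$ wherever $s\le s^*-\varepsilon$. Now apply Lemma 6(a).

*Part (ii).* Existence and the bound on $s$ follow from Lemmas 6 and 7. If no $\delta$ and $C$ work, there is a fine sequence of stable states that either are not bubbles or have diameters tending to infinity. By Lemma 8, in both cases $\operatorname{diam}\operatorname{supp}\rho_n\to\infty$.

Let $p_n$ and $p_n'$ realise this diameter. Both are edge points. We claim that there are $R$ and $\kappa>0$ with the following properties for large $n$:

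- Every sufficiently small mass $m>0$ can be added within distance $R$ of $p_n$ at local cost at most $-\kappa m^2$.
- Some arbitrarily small masses $m>0$ can be removed within distance $R$ of $p_n'$ at local cost at most $-\kappa m^2$.

Where the limit in Lemma 8 is a bump, this is Lemma 3(b). Where it is flat, Lemma 4 applies with $\Gamma_n\to0$. Take a fraction of the integrand in Lemma 4(a) or (b) that has mass $m=\alpha'\Gamma_n^{-d/2}t$. Let $\zeta$ be this function in case (a), and its negative in case (b). Convexity of $G$ gives $G(\rho_n+\zeta)-G(\rho_n)-u_n\zeta\le t|\zeta|$. Hence, for large $n$,

$$e(\zeta)\le\Big(\frac{\Gamma_n^{d/2}}{\alpha'}-\frac{J(2)}2\Big)m^2\le-\frac{J(2)}4m^2 .$$

This proves the claim.

Now make both changes with the same $m$. The total mass is unchanged, so the constant inhibition contributes no quadratic term. The energy changes by at most

$$\big(-2\kappa+J(|p_n-p_n'|-2R)+2\delta_n\big)m^2 .$$

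This is negative for large $n$. Since $m$ can be arbitrarily small, stability is contradicted.

*Part (iii) for $d=1$.* We use the balance of forces behind the drift described in [3]. By Lemma 7, $\rho$ is supported in the interval $\{s>s^*-\varepsilon\}$. Suppose that $u(y)\le0$ and that there is mass on both sides of $y$. Since $\rho u'=(F(u))'$ almost everywhere, $\int_y^\infty\rho u'=0$. As $j'$ is odd, this gives

$$\int_y^\infty\rho s'=-\int_y^\infty\!\!\int_{-\infty}^y\rho(x)\rho(x')\,j'(x-x')\,dx'\,dx>0 .$$

Hence $y<x^*$. The same argument on the left gives $y>x^*$, a contradiction. So the state is a bubble. Integrating over the whole line gives $\int\rho s'=0$, which forces $x^*\in R[u]$.

*Part (iii) for $d=2$.* Suppose the statement fails along a fine sequence. Put $x^*=0$ and align the axes with the square $Q_0$ of Definition 5. Let $R_n$ be the least number with $\operatorname{supp}\rho_n\subset[-R_n,R_n]^2$. This square lies in $Q_0$ by Lemma 7.

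On $Q_0$ we have $-\partial_1s(y)\ge\lambda_1y_1-\lambda_0|y|/4$, where $\lambda_1\ge\lambda_0$ is the eigenvalue belonging to the first axis. So for $x\in Q_0$ with $|x|_\infty\le R'$ and $x_1\ge\mu\ge0$,

$$\text{the mean of }-\partial_1s\text{ over }[x^\mu,x]\text{ is at least }\lambda_0\big(\mu-\tfrac{\sqrt2}4R'\big).\tag{8}$$

Since $\sqrt2/4<2/5$, Lemma 1(b) gives $P(2R_n/5)$. The same holds in each of the four coordinate directions.

Suppose $R_n\to\infty$. After relabelling the axes, there is a $p_n\in\operatorname{supp}\rho_n$ with first coordinate $R_n$, and this is an edge point. Let $T_n$ be the reflection in $x_1=2R_n/5$. Fix $R$ and put $B=p_n+B_R$.

We have $s_n(p_n)\ge s_n^*-\varepsilon+2\eta$, so Lemma 8 shows that $B\subset Q_0$ for large $n$. Then (8), with $R'=R_n+R$, gives $s_n\circ T_n>s_n$ on $B$. By (3) and $P(2R_n/5)$,

$$z_n(x)>\int_B\big[j(x-y)-j(x-T_ny)\big]\zeta_n(y)\,dy\ge0\qquad(x\in B).$$

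Here $\zeta_n\ge0$ on $B$, and $j(x-T_ny)/j(x-y)\to0$ uniformly on $B\times B$. This contradicts Lemma 9.

So $R_n$ is bounded. By Lemma 8 the states are bubbles for large $n$, and they converge to a bump supported on a disc with some centre $p$ and radius $a$. The centroids tend to $p$, and $R_n\to|p|_\infty+a$. The four statements $P(2R_n/5)$ give $|p|_\infty\le\frac25(|p|_\infty+a)$. Therefore $|p|\le\frac{2\sqrt2}3a<a$. Thus $u_n(0)>0$ for large $n$, contrary to our assumption.

*Part (iv).* Put

$$\beta(t)=1-e^{-t},\qquad\beta_0=\frac{|h|}{|h|+b_+},\qquad\eta_0=|h|-\|j\|_1\ge6\eta .$$

Take $\rho_0=0$ in the definition of $\bar r$, and let $M(t)=\int\bar r$. Then

$$u=h+\beta s+j*\bar r-cM(t).$$

This formula has three consequences:

- Nothing fires while $\beta<\beta_0$.
- Only neurons with $s\ge\eta_0$ ever fire.
- $M(t)\le2A$, because nothing fires while $cM>b_++\varepsilon$.

Fix $i\ge2$ and let $K=\{s_i\ge\eta_0/2\}$. Put $Tx=x-q_i+q_1$ and $z=u\circ T-u$. On $K$ we have $s\circ T-s\ge\gamma\eta_0/2$. So $z>0$ on $K$ while $0<\beta\le\beta_0$.

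All activity outside $K$ lies at distance at least $D$ from $K$. Thus, once $\beta\ge\beta_0$,

$$z\ge\omega+j*\big(1_K(\bar r\circ T-\bar r)\big)\quad\text{on }K,\qquad\omega=\tfrac12\beta_0\gamma\eta_0-2AJ(D)>0.\tag{9}$$

As long as $z>0$ on $K$, we have $r\circ T\ge r$ there, and hence $\bar r\circ T\ge\bar r$. By (9), $z$ can never reach zero on $K$. Every limit state $(u,\rho)$ therefore satisfies $\rho\circ T\ge\rho$ on $K$, and satisfies (9) with $\rho$ in place of $\bar r$.

Suppose that, along a fine sequence of such limit states, $\rho_n$ has mass in $K$. Take $p_n\in K\cap\operatorname{supp}\rho_n$ with the largest first coordinate. The input at $p_n$ is at least $\eta_0$. By Lemma 8, $p_n+B_R\subset K$ for each fixed $R$ and all large $n$. So $p_n$ is an edge point, and (9) contradicts Lemma 9.

Hence, for small $\delta$, all activity lies in $\operatorname{supp}s_1$. The same $\rho$ is then stationary for the input $s_1\in\mathcal S$, with the same active region. Part (iii) finishes the proof. □

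The onset condition cannot be weakened. For the remaining two results, fix a compactly supported, radially nonincreasing pattern $s_0\in\mathcal S$ with $h+s_0(x)=b_--\Lambda|x|^2/2$ near $0$.

**Theorem 11** *Suppose (O) fails. Let $w$ be any continuous even function with a limit $-c<0$ at infinity, and let $N_0\ge2$. There is an input in $\mathcal S$, made of separated translates of multiples of $s_0$ with distinct heights, that has a stable state with activity on at least $N_0$ patterns. This state is not a bubble, so the field is not $\varepsilon$-winner-takes-all for any $\varepsilon$.*

**Proof** For $t>0$ put $\ell=\sqrt{2t/\Lambda}$ and $V=|B_\ell|$. Then $Vf(t)/t$ is a constant multiple of $t^{d/2-1}f(t)$. As (O) fails, we can choose $t<b_-$ so that $s_0$ is quadratic on $B_\ell$ and

$$(\|w+c\|_\infty+1)Vf(t)\le t/10,\qquad N_0V\le b_-/(2c).$$

Next choose $N$ with $N2^{-d}Vf(t/10)>b_-/c$.

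Take $N$ multiples of $s_0$, the highest being $s_0$ itself, whose heights are distinct and differ by less than $t/20$. Let $\Omega$ be the union of the balls of radius $\ell$ about their centres. Place the patterns so far apart that their supports are separated and, for every $x$, we have $|w(x-y)+c|\le1/N$ for $y$ in all but at most one of these balls.

Let $\rho$ minimise $E$ subject to $0\le\rho\le f(t)1_\Omega$, and put $u=h+s+w*\rho$ and $\theta=b_--cM$. Our choices give

$$|u-\theta-(s-s^*)|\le t/10 .$$

The first-order condition is $\min(f(t),f(u-))\le\rho\le f(u+)$ on $\Omega$.

If $\theta\ge t/2$, then $u>t/10$ on the $N$ concentric balls of radius $\ell/2$. This gives $M>b_-/c$ and so $\theta<0$, a contradiction. Hence $\theta<t/2$, and

$$u<0.6\,t\ \text{ everywhere},\qquad u<-0.4\,t\ \text{ outside }\Omega .$$

It follows that $\rho\in f[u]$, so the state is stationary. Also $M>b_-/(2c)\ge N_0V$. So at least $N_0$ balls carry activity, and $u<0$ between them.

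To prove stability, let $\|w\|_\infty\|\rho'-\rho\|_1\le0.4\,t$, and put $\rho''=\min(\rho',f(t)1_\Omega)$. Then

$$E(\rho')-E(\rho'')=\int\big[G(\rho')-G(\rho'')-\tilde u\,(\rho'-\rho'')\big],\qquad\tilde u=h+s+\tfrac12w*(\rho'+\rho'').$$

We have $|\tilde u-u|\le0.4\,t$. On $\Omega$, $\tilde u<t$ and $G(\rho')-G(\rho'')\ge t(\rho'-\rho'')$. Outside $\Omega$, $\tilde u<0$ and $G(\rho')\ge0=G(\rho'')$. Therefore $E(\rho')\ge E(\rho'')\ge E(\rho)$. □

**Corollary 12** *(a) Let $0<\varepsilon\le\min(|h|,b_-)$. An $\varepsilon$-winner-takes-all field, with continuous even weights that have a negative limit, exists if and only if (O) holds.*

*(b) For binary neurons and $d\le2$, the infimum of $\|w\|_\infty$ over such fields lies between two positive multiples of $\varepsilon^{-d/2}$ as $\varepsilon\to0$.*

**Proof** Part (a) combines Theorems 10 and 11.

For the upper bound in (b), let $j_0$ be a gaussian with $\|j_0\|_1=1/2$, and take

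$$w(x)=\sigma^{-d}\big(\varepsilon j_0(x/\sigma)-b_-\big).$$

Dividing $u,w,h$ and $s$ by $\varepsilon$ leaves the step function and the stable states unchanged. The resulting field has excitation $j_0$, tolerance $1$, $A=b_+/b_-$ and curvature bound $\Lambda/\varepsilon$. Theorem 10 thus applies with $\sigma^2=\delta\varepsilon/\Lambda$, where $\delta$ does not depend on $\varepsilon$. (For small $\varepsilon$ these particular weights are inhibitory at all distances.)

For the lower bound, use the input $s_0$. All activity of a stable state lies in the ball of radius $\ell=\sqrt{2\varepsilon/\Lambda}$. On the boundary of this ball,

$$0\ge u\ge b_--\varepsilon-\|w\|_\infty|B_\ell| .$$

So $\|w\|_\infty\ge(b_--\varepsilon)/|B_\ell|$. □

For the class $\mathcal S$, then, binary neurons can select a single winner on a line or a sheet, but not in three dimensions. Continuous activation functions can do so only on a line, and only if they rise at least like a square root. Parts (i) and, on the line, (iii) of Theorem 10 were proved without (O), so they hold for every $f$.

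The tolerance in part (ii) cannot be removed. Take the pattern $s_0$ together with a distant wide plateau that is lower by $\gamma$. On a bubble containing the peak, the $\rho$-weighted mean of $s^*-s$ has a positive lower bound independent of $\gamma$, because the mass is bounded below and $\rho\le1$. For smaller $\gamma$, moving the bubble to the plateau lowers the energy. The state of least energy then misses $x^*$.

Two questions remain. Our $\delta$ comes from a compactness argument, and an explicit value would show how narrow the excitation and how weak the inhibitory gaussian must be. Also, for inputs outside parts (iii) and (iv), Theorem 10 allows a solution to approach an unstable state with several active regions, all within $\varepsilon$ of the maximum. We expect such initial states to be exceptional, but we have not proved it.
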